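# Data Requirements for Safety of Unknown Sampled-Data Systems: Flow Certificates versus Vector-Field Enclosures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a digitally controlled plant has no model, safety between sampling times must be certified from recorded transitions. Niu, Zhang, and Clark do so by turning transitions into pointwise enclosures of the vector field. We ask how much data this approach needs, and how much any approach needs. We consider control-affine plants on $\mathbb R^n$, $n\ge2$, with finitely many input levels and with known Lipschitz and magnitude bounds that hold with slack. The data are noise-free, and their initial states and durations can be chosen. We assume that the reciprocal of the speed is locally integrable, and that some held input first reaches the boundary of the safe set, transversally, at the end of a period. Certification with margin $\varepsilon$ then takes order $\varepsilon^{-n}$ transitions for the best enclosure. For the best certificate it takes order $\varepsilon^{-(n-1)}$ if $n\ge3$, and $\varepsilon^{-1-o(1)}$ if $n=2$. The smaller data set determines the whole inter-sample trajectory from every safe state to within $\varepsilon$. For a continuum of inputs and a fixed period we prove a weaker, non-certifying guarantee. If the speed is bounded below, the next sample can be predicted to within $\varepsilon$ in all but $\varepsilon^{-\max\{n-1,4/3\}}$ periods, up to logarithmic factors. An example shows that this exponent is optimal.

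## I. Introduction

Safety-critical plants are usually run by computers that read the state periodically and hold the input in between. The state must remain in a safe set throughout each hold. If the dynamics are unknown, the guarantee has to rest on experiments, and each experiment has a cost.

Niu, Zhang, and Clark [1] treat sampling and unknown dynamics together. Using Lipschitz constants, they convert a recorded transition into an interval that contains the vector field. They then tighten a control barrier function (CBF) constraint to account for this interval. They argue that the interval shrinks as the data fill the safe set, but give no rate. Filling an $n$-dimensional set at resolution $\varepsilon$ takes order $\varepsilon^{-n}$ points, as does learning an arbitrary Lipschitz map on it. One may therefore expect this cost to be unavoidable.

We show that it is unavoidable for enclosures of the vector field, but that other certificates can save one dimension. A transition measures an integral of the vector field along a curve, and such integrals can be chained without estimating the integrand accurately. All results assume $n\ge2$, noise-free data, and known Lipschitz and magnitude bounds. They concern the amount of data, not computation time. Our contributions are the following.

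- We prove two lower bounds for every plant that satisfies the known bounds with slack and has a *critical hold*, that is, a hold that first meets the boundary of the safe set, transversally, at the end of the period. Any $K$ transitions leave a safety margin of at least $cK^{-1/n}$ for enclosures and $cK^{-1/(n-1)}$ for arbitrary certificates (Theorem 1).
- For a fixed input, we design an experiment that determines the trajectory from every state of a compact set to within $\varepsilon$ over one period. If the reciprocal speed is locally integrable, it uses $O(\varepsilon^{-(n-1)})$ transitions for $n\ge3$ and $\varepsilon^{-1-o(1)}$ for $n=2$ (Theorem 2). The experiment chooses initial states and durations and need not itself be safe. For finitely many inputs it matches the lower bound and yields a feedback that is safe for all time (Corollaries 1 and 2).
- For any compact input set and a fixed period, we bound the number of prediction errors larger than $\varepsilon$ by $\varepsilon^{-\max\{n-1,4/3\}}$ times logarithms, provided the speed is bounded below (Theorem 3).
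- We give an example in which this exponent is attained when the state may be reset between periods. It also shows that, in the plane, the certification rate fails for a continuum of inputs (Theorem 4).

Section II discusses earlier work and Section III collects standard estimates. Section IV states the problem, and Section V proves the general results. Section VI presents the example, and Section VII lists what remains open.

## II. Related Work

CBF constraints [2] have been adapted to sampled-data systems with known dynamics, with explicit margins [3]. For unknown Lipschitz dynamics, set-membership bounds [4] give differential inclusions that contain the plant [5]. The methods of [1] and, recently, [6] obtain pointwise bounds of this kind from finite differences and use them in a CBF constraint. Our first lower bound applies to the tightest inclusion that the data permit. Data-driven abstractions [7] work with transitions directly, on a full grid of the state space.

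The closest lower bounds are those of [8] and [9]. Liu, Tabbara, Sibai, and Mallada [8] show that recovering a reachable set to accuracy $\varepsilon$ from independent random endpoints takes about $\varepsilon^{-n}$ samples. Theorem 2 shows that designed transitions of several durations recover the entire flow with a smaller exponent. Schötz and Siebel [9] bound from below the error in estimating the vector field, using perturbations that avoid the observed trajectories or are invisible at equally spaced times. Our perturbations may cross the recorded trajectories, the durations are arbitrary, and the loss is a safety margin.

Lipschitz functions of $n$ variables have metric entropy of order $\varepsilon^{-n}$ [10], and the entropy of classes of differential equations is studied in [11]. The proof of Theorem 3 shows that flows with speed bounded below have a smaller exponent, simultaneously for all held inputs. We are not aware of earlier results giving the rates proved here.

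Several tools are borrowed. Composing short flow maps is a known numerical technique for a given vector field [12], [13]. Trading resolution in time against resolution in space is the idea behind sparse grids [14]. Linearity of travel time in the reciprocal speed is familiar from tomography. The step from an accurate model to a safe controller is standard [15]. Deriving a covering number from a bound on the number of corrections follows [16], and our predictor is a halving algorithm [17].

## III. Preliminary Background

### A. Flows of Lipschitz Vector Fields

Let $F$ and $G$ be $\Theta$-Lipschitz vector fields on $\mathbb R^n$ with flows $\varphi^t$ and $\psi^t$. Fix $\Delta>0$ and put $\Lambda=e^{\Theta\Delta}$. By Grönwall's inequality, $\varphi^t$ is $e^{\Theta|t|}$-Lipschitz. Hence $x\mapsto\varphi^tx-x$ is $\Theta\Lambda t$-Lipschitz for $0\le t\le\Delta$. Applying this to both flows gives

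$$\varphi^ty=\psi^ty\quad\Longrightarrow\quad|\varphi^tx-\psi^tx|\le2\Theta\Lambda t\,|x-y|. \tag{1}$$

Grönwall's inequality also gives $|F(\varphi^tx)-F(x)|\le(e^{\Theta t}-1)|F(x)|$, so

$$|F(\varphi^tx)-F(x)|\le\tfrac13|F(x)|\qquad\text{for }0\le t\le\tfrac1{4\Theta}. \tag{2}$$

Finally, let $t=t_1+t_2+t_3\le\Delta$ with $t_i\ge0$, and let $x_i=\varphi^{t_i}x_{i-1}$. Transporting each error by $\psi$ for the remaining time gives

$$|\varphi^tx_0-\psi^tx_0|\le\Lambda\sum_{i=1}^3|\varphi^{t_i}x_{i-1}-\psi^{t_i}x_{i-1}|. \tag{3}$$

### B. Notations

We write $|\cdot|$ for the Euclidean norm, $B(A,r)$ for the closed $r$-neighborhood of a set or point $A$, and $s_+=\max\{s,0\}$. The positive constants $c,C$ may change from line to line. They may depend on the dimensions, the period, and the given bounds and sets. In Theorem 1 and Corollary 1 they may also depend on the plant. They never depend on $K$, $\varepsilon$, or the data. The symbol $\asymp$ denotes equality up to such constants.

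## IV. Problem Formulation

A plant is a matrix function $P=[f\ \ g]$ on $\mathbb R^n$, $n\ge2$, with dynamics

$$\dot x=F_P(x,u):=f(x)+g(x)u,\qquad u\in\mathcal U\subset\mathbb R^m.$$

Its flow under the constant input $u$ is $\varphi_P^t(x,u)$. The controller selects inputs from a set $\mathcal U_0\subseteq\mathcal U$ and holds each for a period $\Delta$. The safe set is $\mathcal C=\{x:h(x)\ge0\}$.

**Assumption 1.** Each entry of $P$ has a known positive bound on its Lipschitz constant and a known positive bound on its absolute value.

**Assumption 2.** The sets $\mathcal C$ and $\mathcal U$ are compact and nonempty. The function $h$ is continuously differentiable and $L_h$-Lipschitz.

These follow the assumptions of [1], except that we impose the magnitude bounds entrywise on all of $\mathbb R^n$ and do not need $\mathcal U$ to be convex. Let $\mathcal P$ be the class of plants obeying the bounds. Fix $\Theta,\beta>0$ such that $F_Q(\cdot,u)$ is $\Theta$-Lipschitz and bounded by $\beta$ for all $Q\in\mathcal P$ and $u\in\mathcal U$. We call $P$ *strict* if $\omega P\in\mathcal P$ for some $\omega>1$.

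A data set $R_K$ consists of $K$ transitions $(x_k,u_k,t_k,\varphi_P^{t_k}(x_k,u_k))$ of the true plant $P$, with $u_k\in\mathcal U$ and $t_k>0$. As in [1], the durations need not equal $\Delta$. Unlike [1], we allow $x_k\notin\mathcal C$. A plant $Q\in\mathcal P$ is *consistent* if it reproduces these transitions. The tightest valid pointwise enclosure of the dynamics is

$$\mathbf F(x,u)=\{F_Q(x,u):Q\text{ is consistent}\}.$$

**Definition 1.** A *hold* is a pair $(x,u)\in\mathcal C\times\mathcal U_0$. Its *clearance* is $\min_{0\le t\le\Delta}h(\varphi_P^t(x,u))$. It is *certified* if $\varphi_Q^t(x,u)\in\mathcal C$ for all $t\in[0,\Delta]$ and all consistent $Q$. It is *enclosure-certified* if every solution of $\dot\xi\in\mathbf F(\xi,u)$, $\xi(0)=x$, stays in $\mathcal C$ on $[0,\Delta]$.

A sound test can accept only certified holds. The argument of [1] aims at the stronger property

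$$\nabla h(\xi)^\top w+\alpha(h(\xi))\ge0\qquad\text{for all }\xi\in B(x,\beta\Delta),\ w\in\mathbf F(\xi,u),$$

where $\alpha$ is increasing and $\alpha(0)=0$. A hold with this property is enclosure-certified, because solutions of the inclusion stay in $B(x,\beta\Delta)$ and $h$ cannot decrease along them while it is negative.

Let $\operatorname{mar}(R_K)$ be the least $\varepsilon\ge0$ such that every hold with clearance above $\varepsilon$ is certified. Define $\operatorname{mar}^{\rm enc}(R_K)$ in the same way for enclosure certification.

**Problem 1.** Find the least sizes $K(\varepsilon)$ and $K^{\rm enc}(\varepsilon)$ of data sets with $\operatorname{mar}\le\varepsilon$ and $\operatorname{mar}^{\rm enc}\le\varepsilon$, respectively.

A lower bound needs a hold whose safety is in question.

**Definition 2.** A hold $(x_*,u_*)$ is *critical* if $h(\varphi_P^t(x_*,u_*))>0$ for $0\le t<\Delta$, and the endpoint $y_*=\varphi_P^\Delta(x_*,u_*)$ satisfies $h(y_*)=0$ and $\nabla h(y_*)^\top F_P(y_*,u_*)<0$.

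## V. Solution Approach

We first construct plants that the data cannot distinguish, and derive the lower bounds from them. We then design the matching experiment and a safe controller. The last subsection treats prediction at a fixed period.

### A. Construction of Indistinguishable Plants

Consistency is a nonlinear condition on the plant. For perturbations that change only the speed along orbits, it follows from linear equations.

**Lemma 1.** *Let $P$ be strict. There is $\kappa\in(0,1/2]$ with the following property. Call $q:\mathbb R^n\to\mathbb R$ small if it is $\kappa$-Lipschitz and $|q|\le\kappa$. For small $q$, the plant $P_q=P/(1+q)$ belongs to $\mathcal P$, and*

$$\varphi_{P_q}^{T}(x,u)=\varphi_P^t(x,u),\qquad T=t+\int_0^tq(\varphi_P^s(x,u))\,ds. \tag{4}$$

*In particular, $P_q$ is consistent if*

$$\int_0^{t_k}q(\varphi_P^s(x_k,u_k))\,ds=0,\qquad k=1,\dots,K. \tag{5}$$

*Proof.* Let $\omega P\in\mathcal P$ with $\omega>1$, and consider an entry with Lipschitz bound $L$ and magnitude bound $M$. The corresponding entry of $P_q$ has magnitude at most $M/(\omega(1-\kappa))$. Its Lipschitz constant is at most $L/(\omega(1-\kappa))+M\kappa/(1-\kappa)^2$. For small enough $\kappa$ these are at most $M$ and $L$. Since $dT/dt=1+q>0$, the orbit of $P$, parametrized by $T$, has velocity $F_P/(1+q)$. This proves (4). ∎

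### B. Lower Bounds on the Margin

**Theorem 1.** *Let $P$ be strict and have a critical hold. There is $c>0$ such that every data set $R_K$, $K\ge1$, satisfies*

$$\operatorname{mar}(R_K)\ge cK^{-1/(n-1)},\qquad\operatorname{mar}^{\rm enc}(R_K)\ge cK^{-1/n}.$$

The data may use any inputs in $\mathcal U$ and any durations, and may be chosen with full knowledge of $P$.

*Proof.* Write $F=F_P(\cdot,u_*)$, $\varphi^s=\varphi_P^s(\cdot,u_*)$, and $F_*=F(y_*)\ne0$.

*Step 1: Orbits near the critical hold.* Choose in turn a small $\theta\in(0,\Delta/5)$, a small $c_0>0$, and a small $(n-1)$-dimensional disc $D$ centered at $y_*$ and orthogonal to $F_*$. By Definition 2 and continuity, we can arrange that every $y\in D$ satisfies:

1. $h(\varphi^sy)\ge2c_0$ for $-\Delta-2\theta\le s\le-\theta$, while $h(y)\le c_0$ and $h(\varphi^\theta y)<0$;
2. $\frac d{ds}h(\varphi^sy)\le-c_0$ and $|F(\varphi^sy)-F_*|\le|F_*|/2$ for $|s|\le\theta$.

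On $I=[-\Delta-2\theta,\theta]$, the function $h(\varphi^sy)$ thus has a single zero $s_y\in(-\theta,\theta)$. It is negative after $s_y$, and

$$h(\varphi^sy)\ge c(s_y-s)\qquad\text{for }s\in I,\ s\le s_y. \tag{6}$$

Put $I'=[-3\theta,-2\theta]$. We claim that

$$|\varphi^sy-\varphi^{s'}y'|\ge c\,(|y-y'|+|s-s'|)\qquad\text{for }y,y'\in D,\ s\in I,\ s'\in I'. \tag{7}$$

Flowing both points for time $-\max\{s,s'\}$ changes their distance by a bounded factor. It therefore suffices to bound $|\varphi^{-t}y_1-y_2|$, where $\{y_1,y_2\}=\{y,y'\}$ and $t=|s-s'|\le\Delta$. If $t\ge\theta$, property 1 shows that this distance is at least $c_0/L_h$. If $t\le\theta$, property 2 shows that $\varphi^{-t}y_1-y_2$ differs from $(y_1-y_2)-tF_*$ by at most $t|F_*|/2$. Since $y_1-y_2$ is orthogonal to $F_*$, the distance is at least $\frac12(|y_1-y_2|^2+t^2|F_*|^2)^{1/2}$. This proves (7).

For $N\ge1$, choose a set $Y\subset D$ of $N^{n-1}$ points at mutual distances at least $c/N$. Define arcs and marked points by

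$$\gamma_y=\{\varphi^sy:s\in I'\},\qquad z_{y,l}=\varphi^{-3\theta+l\theta/N}y,\qquad y\in Y,\ 1\le l\le N.$$

Let $r=c_1/N$ with a small constant $c_1\le1$. By (7), the sets $B(\gamma_y,r)$ are pairwise disjoint, and so are the balls $B(z_{y,l},r)$. Moreover, for $s\in I$ and $y,y'\in Y$, we have $\varphi^sy\in B(\gamma_{y'},r)$ only if $y'=y$ and $s\in[-4\theta,-\theta]$.

*Step 2: A gain in time causes an exit.* Let $q$ be small and supported in $\bigcup_yB(\gamma_y,r)$. Suppose that $\int_Iq(\varphi^sy)\,ds=-\lambda<0$ for some $y\in Y$. Then $\lambda\le3\theta/2$, so $s_0=s_y-\Delta-\lambda/2$ lies in $I$ and is less than $-4\theta$.

Let $x=\varphi^{s_0}y$. By (6), the hold $(x,u_*)$ has clearance at least $c\lambda$. By (4), the solution of $\dot\xi=F(\xi)/(1+q(\xi))$ from $x$ reaches $\varphi^{s_y}y$ at time $\Delta-\lambda/2$, and then leaves $\mathcal C$.

*Step 3: Arbitrary certificates.* Take $N=\lceil(K+1)^{1/(n-1)}\rceil$ and

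$$q(x)=\kappa\sum_{y\in Y}\sigma_y\,(r-\operatorname{dist}(x,\gamma_y))_+.$$

The supports are disjoint, so $q$ is small whenever all $|\sigma_y|\le1$. The $K$ homogeneous equations (5) have more than $K$ unknowns. Scale a nonzero solution so that all $|\sigma_y|\le1$ and some $\sigma_y=-1$. Then $P_q$ is consistent, and Step 2 applies with $\lambda\ge\kappa r\theta$. Hence $\operatorname{mar}(R_K)\ge c/N$.

*Step 4: Enclosures.* Take $N=\lceil(2K)^{1/n}\rceil$ and

$$q(x)=\kappa\sum_{y,l}\sigma_{y,l}\,(r-|x-z_{y,l}|)_+.$$

Let $\sigma$ be a vertex of the polytope cut out of $[-1,1]^{N^n}$ by (5). At most $K$ of its coordinates lie in $(-1,1)$. Otherwise (5) would have a nonzero solution supported on those coordinates, and $\sigma$ could be moved along it in both directions. Hence some $y$ has $|\sigma_{y,l}|=1$ for at least $N/2$ values of $l$.

Both $P_q$ and $P_{-q}$ are consistent. Therefore

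$$F(x)/(1-|q(x)|)\in\mathbf F(x,u_*)\qquad\text{for every }x.$$

The orbit of $y$ spends time at least $r/\beta$ within distance $r/2$ of each $z_{y,l}$. Step 2 thus applies to the small function $-|q|$, with

$$\lambda\ge\frac N2\cdot\frac{\kappa r}2\cdot\frac r\beta\ge\frac cN.$$

The exiting trajectory solves the inclusion, so $\operatorname{mar}^{\rm enc}(R_K)\ge c/N$. ∎

### C. Certifying the Flow from Sparse Transitions

In this subsection the input $u$ is fixed and omitted. A recorded transition need not start near the state of interest. It is enough that the orbit of that state soon passes near its starting point. In addition, (1) shows that a shorter transition remains useful at a greater distance.

Call $S$ a *$(\tau,\rho)$-section of $A$ for $P$* if every $x\in A$ has some $s\in[0,\tau]$ with $\varphi_P^sx\in B(S,\rho)$.

**Lemma 2.** *Let $P\in\mathcal P$, let $A$ be compact, and let $0<\tau\le1/\Theta$ and $\rho>0$. There is a $(\tau,\rho)$-section $S\subset B(A,\beta\tau)$ of $A$ for $P$ with*

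$$\#S\le C\int_{B(A,\beta\tau+\rho)}\frac{dy}{\rho^{n-1}(\rho+\tau|F_P(y)|)},$$

*where $C$ depends only on $n$.*

*Proof.* For $x\in A$, let $T(x)$ be the $\rho/3$-neighborhood of the arc $\{\varphi_P^sx:0\le s\le\tau/4\}$. If $F_P(x)\ne0$, then by (2) the arc advances at least $\tau|F_P(x)|/6$ in the direction of $F_P(x)$. Each hyperplane that is orthogonal to this direction and meets the arc cuts $T(x)$ in a set containing a disc of radius $\rho/3$. In all cases $T(x)$ contains a ball of that radius. Hence

$$\operatorname{vol}T(x)\ge c\rho^{n-1}(\rho+\tau|F_P(x)|).$$

For $y\in T(x)$, inequality (2) and $\Theta\tau\le1$ give $\rho+\tau|F_P(y)|\le\frac43(\rho+\tau|F_P(x)|)$. Each tube therefore contributes at least $c$ to the integral in the statement. This bounds the size of any family of disjoint tubes.

Take a maximal disjoint family $\{T(x_i)\}$ and let $S=\{\varphi_P^{\tau/4}x_i\}$. For each $x\in A$, the tube $T(x)$ meets some $T(x_i)$. Thus $|\varphi_P^sx-\varphi_P^{s'}x_i|\le2\rho/3$ for some $s,s'\in[0,\tau/4]$. After a further time $\tau/4-s'$, the orbit of $x$ is within $\frac23e^{1/4}\rho<\rho$ of $S$. ∎

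**Theorem 2.** *Fix $u\in\mathcal U$, a compact set $\mathcal X$, and $\varepsilon>0$. Put $\mathcal X^+=B(\mathcal X,3\beta\Delta)$. There is an adaptive experiment, using only the known bounds and its earlier outcomes, with the following properties for every $P\in\mathcal P$. Its transitions start in $\mathcal X^+$ and last at most $\Delta$. Every consistent $Q$ satisfies*

$$|\varphi_Q^t(x,u)-\varphi_P^t(x,u)|\le\varepsilon\qquad\text{for all }x\in\mathcal X,\ 0\le t\le\Delta. \tag{8}$$

*If $n\ge3$, the number of transitions satisfies*

$$K\le C\,\varepsilon^{-(n-1)}\int_{\mathcal X^+}\frac{dx}{\varepsilon+|F_P(x,u)|}. \tag{9}$$

*If $n=2$, then for each $\nu>0$ there is such an experiment with $C$ replaced by $C_\nu\varepsilon^{-\nu}$.*

*Proof.* Let $a=4\Lambda+8\Theta\Delta\Lambda^2$, and let $b\ge2a^2$ be an integer. Define

$$\tau_j=b^{-j}\Delta,\qquad\eta_j=a^{-j}\varepsilon,\qquad\rho_j=b^j\eta_{j+1}.$$

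Set $\mathcal X_0=\mathcal X$ and $\mathcal X_{j+1}=B(\mathcal X_j,\beta\tau_j)$. All these sets lie in $B(\mathcal X,2\beta\Delta)$. Let $J\ge0$ be the least integer with $2\beta\tau_J\le\eta_J$. For $j<J$, minimality gives $\rho_j\le\beta\Delta$. Also $\Theta\tau_{j+1}\le1$, since $b\ge\Theta\Delta$.

The experiment runs in stages $j=J-1,\dots,0$. After stage $j$, the following will hold.

> $(H_j)$ Every consistent $Q$ satisfies $|\varphi_Q^tx-\varphi_P^tx|\le\eta_j$ for $x\in\mathcal X_j$ and $0\le t\le\tau_j$.

Statement $(H_J)$ needs no data, because speeds are at most $\beta$. Statement $(H_0)$ is (8).

*Stage $j$.* Assume $(H_{j+1})$ and pick any consistent plant $\hat P$. Let $S_j\subset\mathcal X^+$ be a $(\tau_{j+1},\rho_j+\eta_{j+1})$-section of $\mathcal X_j$ for $\hat P$ with as few points as possible. From each point of $S_j$, record the transitions of durations $k\tau_{j+1}$, $k=1,\dots,b$.

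By $(H_{j+1})$, the $(\tau_{j+1},\rho_j)$-section for the true plant given by Lemma 2 is a candidate for $S_j$. Hence $\#S_j$ obeys the bound of that lemma. Again by $(H_{j+1})$, the set $S_j$ is a $(\tau_{j+1},\rho_j+2\eta_{j+1})$-section for $P$.

*Proof of $(H_j)$.* Let $x\in\mathcal X_j$ and $t\le\tau_j$. We may assume $t>\tau_{j+1}$. Choose $s\le\tau_{j+1}$ such that $\varphi_P^sx$ is within $\rho_j+2\eta_{j+1}$ of $S_j$. Write

$$t=s+k\tau_{j+1}+s',\qquad0\le k\le b,\quad0\le s'<\tau_{j+1},$$

and apply (3) to these three pieces of the true orbit. The first and third pieces start in $\mathcal X_{j+1}$, so each has error at most $\eta_{j+1}$. The middle piece is empty or has the duration of a recorded transition, so (1) applies to it. Therefore

$$|\varphi_Q^tx-\varphi_P^tx|\le\Lambda\big[2\eta_{j+1}+2\Theta\Lambda\tau_j(\rho_j+2\eta_{j+1})\big]\le\frac a2\big(\eta_{j+1}+b^{-j}\rho_j\big)=\eta_j.$$

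*Number of transitions.* Let $\mathcal I$ be the right-hand side of (9) without the constant. We have $\rho_j=(b/a)^j\varepsilon/a$ and

$$\rho_j+\tau_{j+1}|F_P|\ge\min\{1/a,\Delta\}\,b^{-j-1}(\varepsilon+|F_P|).$$

Lemma 2 now gives

$$K=b\sum_{j<J}\#S_j\le Cb^2\,\mathcal I\sum_{j<J}\big(a^{n-1}b^{2-n}\big)^j.$$

For $n\ge3$, the ratio of this series is at most $a^2/b\le1/2$, which proves (9). For $n=2$, the sum is at most $a^J$. Choose $b\ge a^{1+1/\nu}$ as well. If $J\ge1$, then $(b/a)^{J-1}<2\beta\Delta/\varepsilon$, so $a^J\le a(2\beta\Delta/\varepsilon)^\nu$. If $J=0$, no data are taken. ∎

**Remark 1.** The integral in (9) stays bounded as $\varepsilon\to0$ if $1/|F_P|$ is locally integrable. Since $n\ge2$, this permits isolated equilibria near which the speed grows linearly. The DC motor of [1] has exactly one equilibrium, of this kind, for each constant input.

Some condition on the speed is necessary. Suppose $P=0$ and $\mathcal X$ has interior points. Then $\mathcal X$ contains a ball $B(z,r)$ with $r=cK^{-1/n}$ that contains no $x_k$. The plant whose only nonzero entry is $f_1(x)=c(r-|x-z|)_+$ is consistent, and it moves $z$ by order $r$ in one period. So (8) requires order $\varepsilon^{-n}$ transitions, in agreement with (9).

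**Remark 2.** If $|F_P|\ge v$ everywhere for a known $v>0$, the experiment can be fixed in advance. By (2), every orbit moves at least $v\tau/6$ in time $\tau/4$. It therefore meets a hyperplane on which some coordinate is a multiple of $v\tau/(6\sqrt n)$. Placing $\rho$-nets on these hyperplanes gives a section with $O(\tau^{-1}\rho^{1-n})$ points that does not depend on $P$.

### D. Safety-Critical Synthesis

We can now answer Problem 1 for finitely many input levels.

**Corollary 1.** *Let $\mathcal U_0$ be finite. Let $P$ be strict and have a critical hold, and let $1/|F_P(\cdot,u)|$ be locally integrable for each $u\in\mathcal U_0$. As $\varepsilon\to0$,*

$$K^{\rm enc}(\varepsilon)\asymp\varepsilon^{-n},\qquad K(\varepsilon)\asymp\varepsilon^{-(n-1)}\ \ (n\ge3),\qquad K(\varepsilon)=\varepsilon^{-1-o(1)}\ \ (n=2).$$

*Proof.* Theorem 1 gives the lower bounds. For the upper bound on $K(\varepsilon)$, apply Theorem 2 to each $u\in\mathcal U_0$ with $\mathcal X=\mathcal C$ and accuracy $\varepsilon/L_h$.

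For enclosures, record a transition of duration $\delta$ from each point of a $\delta$-net of $B(\mathcal C,\beta\Delta)$, for each $u\in\mathcal U_0$. The difference quotients determine every consistent $F_Q(\cdot,u)$ on this set to within $C\delta$. By Grönwall's inequality, every solution of the inclusion stays within $C\delta$ of the true trajectory. Take $\delta=c\varepsilon$. ∎

The experiment of Theorem 2 does not use $h$. One data set thus serves all safe sets inside $\mathcal X$, including invariant sets that are computed afterwards.

Call $Z\subseteq\mathcal C$ *$r$-invariant for $Q$* if each $x\in Z$ has an input $u\in\mathcal U_0$ with

$$B(\varphi_Q^t(x,u),r)\subseteq\mathcal C\ \ (0\le t\le\Delta),\qquad B(\varphi_Q^\Delta(x,u),r)\subseteq Z. \tag{10}$$

The union $Z_r(Q)$ of all such sets is itself $r$-invariant.

**Corollary 2.** *Let $\mathcal U_0$ be finite. Run the experiment of Theorem 2 for each $u\in\mathcal U_0$ with $\mathcal X\supseteq\mathcal C$, and let $\hat P$ be any consistent plant. Then $Z_{2\varepsilon}(P)\subseteq Z_\varepsilon(\hat P)$. Any zero-order-hold feedback that selects inputs satisfying (10) for $\hat P$, $r=\varepsilon$, and $Z=Z_\varepsilon(\hat P)$ keeps the true plant in $\mathcal C$ for all $t\ge0$, from every initial state in $Z_\varepsilon(\hat P)$.*

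*Proof.* By (8), $\varphi_P^t(x,u)\in B(\varphi_{\hat P}^t(x,u),\varepsilon)\subseteq B(\varphi_P^t(x,u),2\varepsilon)$. The inclusion gives the first claim. The membership shows that each hold is safe and ends in $Z_\varepsilon(\hat P)$, where a further input is available. ∎

### E. Prediction with Arbitrary Inputs at a Fixed Period

We now allow all inputs in $\mathcal U$, fix every duration at $\Delta$, and give up the choice of experiments. In each round a predictor is shown an arbitrary pair $(x,u)\in\mathcal C\times\mathcal U$. It guesses $\varphi_P^\Delta(x,u)$ and then observes it. An error larger than $\varepsilon$ is a *mistake*.

For a known $v>0$, let $\mathcal P_v$ consist of the plants in $\mathcal P$ with $|F_P|\ge v$ on $B(\mathcal C,\beta\Delta)\times\mathcal U$. Put

$$d=\max\{n-1,\,4/3\}.$$

**Theorem 3.** *For $0<\varepsilon\le1/2$, there is a deterministic predictor that makes at most $C\varepsilon^{-d}\log^3(1/\varepsilon)$ mistakes, for every $P\in\mathcal P_v$ and every sequence of rounds.*

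*Proof.* We may assume that $\varepsilon$ is small. We construct a finite list of plants such that every $P\in\mathcal P_v$ has a listed $Q$ with

$$|\varphi_P^t(x,u)-\varphi_Q^t(x,u)|\le C_1\varepsilon\qquad\text{on }\mathcal C\times\mathcal U\times[0,\Delta]. \tag{11}$$

*Step 1: A coarse cover.* Restrict all plants to a cube $\Omega$ with integer vertices whose interior contains $B(\mathcal C,\beta\Delta)$. Let $\delta$ be a power of two, with $\delta\asymp\varepsilon^{2/3}$ if $n=2$ and $\delta$ a small constant if $n\ge3$. By [10], functions on $\Omega$ with fixed magnitude and Lipschitz bounds are covered by $\exp(C\delta^{-n})$ uniform balls of radius $\delta/2$. Hence $\mathcal P_v$ is covered by $\exp(C\delta^{-n})$ sets of the form

$$\mathcal K_0=\{Q\in\mathcal P:\|Q-P_0\|_\infty\le\delta\},\qquad P_0\in\mathcal P_v.$$

Every $Q\in\mathcal K_0$ has speed at least $v/2$ on $B(\mathcal C,\beta\Delta)$. Split $[0,\Delta]$ into intervals of length at most $1/(4\Theta)$. On each of them, (2) shows that an orbit of $Q$ starting in $\mathcal C$ advances in a fixed direction at rate at least $v/3$. The orbit therefore spends time at most $Cr$ in any cube of side $r$.

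Use the Hilbert norm $\|p\|_\delta^2=\int_\Omega(|\nabla p|^2+\delta^{-2}p^2)$, summed over entries. The set $\mathcal K_0$ is convex and closed, and it lies within distance $C$ of $P_0$. On $\mathcal K_0$, convergence in this norm implies uniform convergence, by equicontinuity.

*Step 2: Successive corrections.* A *label* is a tuple $\ell=(x,u,t,e)$. Here $(x,u,t)$ belongs to a fixed $\varepsilon$-net of $\mathcal C\times\mathcal U\times[0,\Delta]$, and $e$ is a coordinate vector or its negative. There are at most $\varepsilon^{-C}$ labels. Define the linear functional

$$\Phi_{Q,\ell}(G)=\int_0^te^\top F_G(\varphi_Q^s(x,u),u)\,ds.$$

Fix $P\in\mathcal K_0$. Given a closed convex set $\mathcal K_i\ni P$, let $Q_i$ be its unique point nearest to $P_0$. If some label has $\Phi_{Q_i,\ell}(P-Q_i)\ge\varepsilon$, choose such a label and set

$$\mathcal K_{i+1}=\{G\in\mathcal K_i:\Phi_{Q_i,\ell}(G-Q_i)\ge\varepsilon\}.$$

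This set is closed and convex and contains $P$. If there is no such label, stop.

Apply Proposition 1 of the Appendix to the orbit of $Q_i$ and the $2\Theta$-Lipschitz function $e^\top F_{Q_{i+1}-Q_i}(\cdot,u)$. Take $\eta\asymp\varepsilon$ so small that the first term of that bound is at most $\varepsilon/2$. This gives $\|Q_{i+1}-Q_i\|_\delta\ge c\varepsilon/W$, where

$$W^2\le\begin{cases}C\delta,&n=2,\\ C\log^2(1/\varepsilon),&n=3,\\ C\varepsilon^{3-n},&n\ge4.\end{cases}$$

Since $Q_{i+1}\in\mathcal K_i$ and $Q_i$ is the projection of $P_0$ onto $\mathcal K_i$,

$$\|Q_{i+1}-P_0\|_\delta^2\ge\|Q_i-P_0\|_\delta^2+\|Q_{i+1}-Q_i\|_\delta^2.$$

The process therefore stops, at a plant $Q$, after at most $CW^2/\varepsilon^2$ steps.

The quantity $\Phi_{Q,\ell}(P-Q)$ is $C$-Lipschitz in $(x,u,t)$. The stopping rule thus gives

$$\Big|\int_0^t(F_P-F_Q)(\varphi_Q^s(x,u),u)\,ds\Big|\le C\varepsilon$$

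for all $(x,u,t)$. Grönwall's inequality yields (11).

The plant $Q$ is determined by $P_0$ and the sequence of labels. The list $\mathcal L$ of all possible outcomes hence satisfies

$$\log\#\mathcal L\le C\delta^{-n}+CW^2\varepsilon^{-2}\log(1/\varepsilon)\le C\varepsilon^{-d}\log^3(1/\varepsilon).$$

*Step 3: The predictor.* Guess the coordinatewise median of the predictions of the plants remaining in $\mathcal L$. After each observation, delete those whose error exceeds $C_1\varepsilon$. By (11), some plant is never deleted. If the guess errs by more than $\sqrt nC_1\varepsilon$, then one of its coordinates errs by more than $C_1\varepsilon$, and at least half of the remaining plants are deleted. This happens at most $\log_2\#\mathcal L$ times. Rescaling $\varepsilon$ completes the proof. ∎

Suppose a lower bound on $h$ at the next sampling time is imposed on the prediction, with an extra margin $L_h\varepsilon$. The true plant can then violate that bound only in a round with a mistake. This is weaker than a certificate: the exceptional rounds are not known in advance, and the guarantee concerns only the sampling times.

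## VI. Case Study

We study a vehicle that moves forward at unit speed and can steer inside a strip:

$$\dot x_1=1,\qquad\dot x_2=w(x_1)u,\qquad\dot x_i=0\quad(i\ge3). \tag{12}$$

Here $w(s)=(2-4|s-\frac12|)_+$, which is supported on $[0,1]$ and has integral one. Let $\mathcal U_0=\mathcal U=[-1,1]$, $\Delta=2$, and $v=1/2$. Set every Lipschitz bound to $5$ and every magnitude bound to $3$. Take any $h$ satisfying Assumption 2 with $h(x)=2-x_1$ on $[-1,3]^n$. The plant $P$ in (12) is strict, and $P_q\in\mathcal P_v$ for every small $q$.

**Theorem 4.** *In this setting the following hold.*

*(a) For small $\varepsilon$ and every predictor, possibly randomized, there are a plant in $\mathcal P_v$ and a sequence of holds on which the expected number of mistakes is at least $c\varepsilon^{-(n-1)}$ if $n\ge3$, and at least $c\varepsilon^{-4/3}\log^{-2/3}(1/\varepsilon)$ if $n=2$. The holds need not form one trajectory.*

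*(b) If $n=2$ and the true plant is (12), every data set with $K\ge2$ satisfies $\operatorname{mar}(R_K)\ge cK^{-3/4}(\log K)^{-1/2}$.*

For a finite $\mathcal U_0$, Theorem 2 gives the same planar plant a margin of at most $K^{-1+o(1)}$. Part (b) thus shows that finiteness cannot be dropped from Corollary 1 when $n=2$.

*Proof.* Let $V(s)=\int_0^sw$, and let $q$ be small and supported in the strip $0\le x_1\le1$. Consider a hold that starts on $x_1=0$. Let $\gamma$ be its orbit under (12), and define its *delay* as $\lambda=\int_0^1q(\gamma(s))\,ds$. By (4), the plant $P_q$ ends the hold at $\gamma(2-\lambda)$. The observation thus depends on $q$ only through the delay. For the holds below, the delay also equals the clearance under $P_q$. We construct $M$ holds whose delays can be set separately.

*Construction for $n\ge3$.* Use $u=0$ and the $M=N^{n-1}$ initial states $(0,y)$ with $y\in\{1/N,\dots,1\}^{n-1}$. For any signs $\sigma_y$, the function

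$$q(x)=c\,w(x_1)\sum_y\sigma_y\Big(\frac1{2N}-|(x_2,\dots,x_n)-y|\Big)_+$$

is small. It produces the delays $\lambda_0\sigma_y$, with $\lambda_0=c/(2N)$.

*Construction for $n=2$.* Let $N\ge2$. For $\ell=(i,k)\in\{1,\dots,N\}^2$, use the initial state $(0,i/N)$ and the input $(k-i)/N$. This gives $M=N^2$ holds.

Let $\chi$ be the even piecewise linear function with values $1,-\frac12,0$ at $0,\frac14,\frac12$, and zero beyond. Its slopes are at most $6$ in absolute value, and its integral between any two integers is zero. For real coefficients $\sigma_\ell$, define

$$G(s,y)=\sum_{\ell=(i,k)}\sigma_\ell\,\chi\big(Ny-i-(k-i)s\big),\qquad q(x)=\lambda_0\,w(x_1)\,G(V(x_1),x_2).$$

Along the hold $\ell'=(i',k')$ we have $Nx_2=i'+(k'-i')V(x_1)$. Substituting $s=V(x_1)$ shows that the term $\ell$ contributes

$$\lambda_0\sigma_\ell\int_0^1\chi\big((i'-i)(1-s)+(k'-k)s\big)\,ds$$

to the delay. If $i'-i\ne k'-k$, the integral is an average of $\chi$ between distinct integers, so it vanishes. Otherwise it equals $\chi(i'-i)$, which is $1$ for $\ell=\ell'$ and $0$ for $\ell\neq\ell'$. The delay of the hold $\ell$ is therefore exactly $\lambda_0\sigma_\ell$, although the orbits cross.

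Now let $\sigma=\Pi\xi$, where $\Pi$ is an orthogonal projection of $\mathbb R^M$ and $\xi$ is a vector of independent uniform signs. The function $G$ is affine on each of the $O(N^4)$ cells of a fixed arrangement of at most $5N^2$ lines. On each cell, at most one term is nonzero for each value of $k-i$, so fewer than $2N$ terms are nonzero. Each partial derivative of $G$ on the cell thus has the form $\langle\sigma,p\rangle=\langle\xi,\Pi p\rangle$, with $|p|\le6N\sqrt{2N}$.

By Hoeffding's inequality and a union bound, $G$ is $CN^{3/2}\sqrt{\log N}$-Lipschitz with probability at least $3/4$. For $0\le s\le1$, it vanishes unless $0\le y\le2$, so its magnitude obeys a bound of the same order. Consequently $q$ is small with probability at least $3/4$ if we take

$$\lambda_0=cN^{-3/2}(\log N)^{-1/2}.$$

*Proof of (a).* Use independent uniform signs, that is, $\Pi=I$ in the planar case. Choose the largest $N$ with $\lambda_0>\varepsilon$. Then $M$ has the order claimed in (a). Present the $M$ holds in a fixed order and report $\gamma(2-\lambda_0\sigma_\ell)$ for each.

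The two possible outcomes of a round are more than $2\varepsilon$ apart and are equally likely given the past. Each round is therefore a mistake with conditional probability at least $1/2$. For large $M$, there are at least $M/4$ mistakes with probability at least $3/4$. With probability at least $1/2$, this happens and $q$ is small, in which case the reports are those of $P_q$. Hence some small $q$ gives at least $M/8$ expected mistakes.

*Proof of (b).* Take $N=\lceil\sqrt{2K}\rceil$, and let $\Pi$ project onto the solutions of (5). Then $\mathbb E|\sigma|^2=\operatorname{rank}\Pi\ge M/2$, and $|\sigma|^2\le M$ always. So $|\sigma|^2\ge M/4$ with probability at least $1/3$.

Since $1/3+3/4>1$, some realization has $q$ small and $|\sigma_\ell|\ge1/2$ for some $\ell=(i,k)$. Replacing $q$ by $-q$ if necessary, we obtain a consistent plant $P_q$ for which the hold $\ell$ has delay at most $-\lambda_0/2$. Move the initial state of this hold back to $(-\lambda_0/4,\,i/N)$. Its true clearance is then $\lambda_0/4$, whereas $P_q$ crosses $x_1=2$ before the period ends. ∎

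## VII. Conclusion

For finitely many input levels, and under the hypotheses of Corollary 1, we have determined how far the data requirement of the approach in [1] can be reduced. The best pointwise enclosure needs order $\varepsilon^{-n}$ transitions. Chaining transitions lowers the exponent to $n-1$, and no sound method lowers it further. For prediction with arbitrary inputs and speed bounded below, the optimal worst-case exponent is $\max\{n-1,4/3\}$.

We have not determined the exponent for certification with a continuum of inputs, or with data of a single duration. Measurement noise, safe data collection, and efficient computation are also outside the scope of these results.

## Appendix

**Proposition 1.** *Let $\Omega$ be a cube with integer vertices, and let $\eta\le\delta\le1$ be powers of two. Let the curve $\gamma:[0,\Delta]\to\operatorname{int}\Omega$ spend time at most $Ar$ in every cube of side $r$. Then every $L$-Lipschitz function $p:\Omega\to\mathbb R$ satisfies*

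$$\Big|\int_0^\Delta p(\gamma(s))\,ds\Big|\le\sqrt n\,\Delta L\eta+CW\|p\|_\delta,\qquad W=\sum_{r\in\{\eta,2\eta,\dots,\delta\}}r^{(3-n)/2},$$

*where $C$ depends only on $n$, $A$, and $\Delta$. The same bound holds for the integral over any subinterval of $[0,\Delta]$.*

*Proof.* Let $p_r$ be obtained by averaging $p$ over the half-open dyadic cubes of side $r$. If $\phi$ is constant on each of these cubes, the Cauchy–Schwarz inequality and the occupation bound give

$$\int_0^\Delta|\phi(\gamma)|\,ds\le\Big(\Delta\int_0^\Delta\phi(\gamma)^2\,ds\Big)^{1/2}\le(A\Delta)^{1/2}\,r^{(1-n)/2}\,\|\phi\|_{L^2(\Omega)}. \tag{13}$$

Decompose

$$p=(p-p_\eta)+\sum_{\eta\le r<\delta}(p_r-p_{2r})+p_\delta,$$

where $r$ runs over powers of two. The first term is at most $\sqrt nL\eta$ in absolute value. Averaging is an orthogonal projection in $L^2$, so Poincaré's inequality on cubes gives

$$\|p_r-p_{2r}\|_{L^2}\le\|p-p_{2r}\|_{L^2}\le Cr\|\nabla p\|_{L^2}.$$

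Also $\|p_\delta\|_{L^2}\le\|p\|_{L^2}\le\delta\|p\|_\delta$. Applying (13) to each term and summing bounds $\int_0^\Delta|p(\gamma)|\,ds$ as claimed, which gives both statements. ∎
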